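\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\E{\mathbb{E}}
\def\TV{\mathrm{TV}}
\def\Cov{\mathrm{Cov}}
\def\Var{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Substitution Rates in Arbitrary Genomes from \\ Sublogarithmic Reads: The Exact Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider estimating the substitution rate $p$ between an arbitrary unknown genome of length $G$ and a mutated copy, given $N$ reads of length $L$ from each. Mutations and sequencing errors are i.i.d.\ substitutions, and the two samples share an unknown error rate $s$. We assume that $p$ is bounded away from $0$ and $3/4$, and $s$ from $3/4$. We show that $p$ can be estimated for every genome from reads far too short to be aligned. For large $L\le\frac12\log_4G$ and $N\le G$, an explicit estimator has mean absolute error at most $\frac GN(1+3\theta^4)^{-L/2+o(L)}$, where $\theta=(1-\frac{4p}3)(1-\frac{4s}3)$. For $L\le\frac16\log_4G$, this bound, capped at $1$, is minimax optimal up to a factor $e^{o(L)}$. We also find the exact exponent for complete $k$-mer tables with $k\le\frac1{16}\log_4G$. In particular, at fixed coverage it is necessary and sufficient for uniform consistency that a sublogarithmic read length tend to infinity, however slowly.
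\end{abstract}

\section{Introduction}
Alignment-free methods measure the divergence between two genomes by comparing their $k$-mers, that is, their substrings of length $k$. These methods are fast and can be run on unassembled reads, but their accuracy depends strongly on the genome. We ask how long the $k$-mers or reads must be, and how many reads are needed, if a single estimator of the substitution rate is to work for \emph{every} genome.

The estimators in \cite{mash,blanca} assume that $k$-mers do not repeat. Repeats are addressed in \cite{wu,novelty}, and low-coverage reads in \cite{skmer}. Rathore and Kashyap \cite{rk} formulated the problem for an arbitrary fixed genome seen only through noisy reads, and gave two estimators. The first builds on \cite{hera} and uses single letters. It does not need the sequencing error rate, but it needs an unbalanced base composition. The second uses long $k$-mers, assumes that no $k$-mer mutates into another one present in the genome, and has no guarantee. They left open the design of an estimator that works across sequence types and parameter regimes.

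All of these estimators equate a count with its expectation, and this approach meets an obstacle for $k\le\log_4G$. In a de Bruijn sequence all $k$-mers are equally frequent, so the expected $k$-mer counts after mutation do not depend on the mutation rate. Assembly also requires reads of length of order $\log G$ \cite{mbt}. One might therefore expect that a universal estimator needs logarithmic reads.

We show that it does not. Let $p$ be the mutation rate, $s$ the error rate and $\theta=(1-\frac{4p}3)(1-\frac{4s}3)$, with $p$ bounded away from $0$ and $3/4$, and $s$ from $3/4$. From $N\le G$ reads of each genome, of large length $L\le\frac12\log_4G$, our estimator has mean absolute error at most
\begin{equation}\label{eq:intro}
e^{o(L)}\,\frac GN\,(1+3\theta^4)^{-L/2}
\end{equation}
for every genome (Theorem~\ref{thm:upper}). It knows neither $s$ nor $G$, and it makes one pass over the reads. For $L\le\frac16\log_4G$, a de Bruijn genome shows that \eqref{eq:intro}, capped at $1$, is the minimax error up to the factor $e^{o(L)}$ (Theorems~\ref{thm:lower} and~\ref{thm:minimax}). Thus the read length needed for a given accuracy depends on the coverage $c=NL/G$ and not on the genome length. When $c\to0$ with $c=G^{-o(1)}$, there is a sharp threshold at $L=2\log(1/c)/\log(1+3\theta^4)$ (Corollary~\ref{cor:threshold}).

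The information comes from the \emph{variance} that mutation adds to the counts. Second moments of $k$-mer counts have been used before for a random ancestor with i.i.d.\ letters, by Daskalakis and Roch \cite{dr} and by Allman, Rhodes and Sullivant \cite{ars}. Those methods average over corresponding blocks of the two sequences, which reads do not provide. Without blocks, Fan, Legried and Roch \cite{flr} showed in a two-state model that no fixed $k$ allows consistent tree reconstruction. A related model with independent random words is the broken sample problem \cite{jwx}. For a fixed genome there is a further difficulty: the variance contains covariances between overlapping windows. These depend on tandem repeats, through word counts that the $k$-mer table does not determine. Our main device is a large family of statistics for which all such covariances vanish exactly, for every genome and every $p$.

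Several ingredients are borrowed. The marker pattern behind these statistics comes from synchronizable codes \cite{gilbert,lev}, and words that avoid overlaps have been used as alignment seeds \cite{fnk}. The variance formula is an analogue of the diffuse scattering of a randomly perturbed lattice \cite{torquato}. Reading a distance from the decay of a statistic with word size appears in \cite{slope}, and we separate two decay rates by Prony's classical method.

Section~\ref{sec:prelims} sets up the problem and collects some tools. Section~\ref{sec:est} describes the estimator. Section~\ref{sec:analysis} proves the upper and lower bounds, and Section~\ref{sec:conc} discusses what remains open.

\section{Notation and Preliminaries}\label{sec:prelims}
We use the model of \cite{rk}. Let $x$ be a circular string of length $G$ over $\Sigma=\{\mathrm A,\mathrm C,\mathrm G,\mathrm T\}$. The string $y$ is obtained by changing each letter of $x$ independently, with probability $p$, to a uniformly chosen different letter. Write $x^{(i)}=x[i:i+L-1]$ for the $i$-th \emph{window}. A read is a uniformly chosen window, corrupted in the same way at rate $s$. We observe reads $X_1,\dots,X_N$ of $x$ and $Y_1,\dots,Y_N$ of $y$, all independent given $y$. The coverage is $c=NL/G$.

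Put $D=4^L$, and let $\delta_v$, $v\in\Sigma^L$, be the standard basis of $\mathbb R^D$. The $L$-mer \emph{tables} of the two strings are $f=\sum_i\delta_{x^{(i)}}$ and $f'=\sum_i\delta_{y^{(i)}}$. The read counts are $h=\sum_t\delta_{X_t}$ and $h'=\sum_t\delta_{Y_t}$. Let
\[
\rho=1-\tfrac{4p}3,\qquad \sigma=1-\tfrac{4s}3,\qquad \theta=\rho\sigma .
\]
Throughout, we fix $\eta\in(0,\frac12)$ and assume
\begin{equation}\label{eq:range}
\eta\le\rho\le1-\eta,\qquad \eta\le\sigma\le1 .
\end{equation}
The letter $C$ denotes positive constants that depend only on $\eta$, and $a\asymp b$ means $a/C\le b\le Ca$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\TV$ for total variation distance. If $0\preceq\Gamma\preceq\Gamma'$ in the semidefinite order, then $\|\Gamma\|_F\le\|\Gamma'\|_F$.

\subsection{Problem Statement}
Fix $0<p_0<p_1<\frac34$ and $0\le s_1<\frac34$. We seek the minimax error
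\[
\mathcal R(G,N,L)=\inf_{\widehat p}\ \sup_{x\in\Sigma^G}\ \sup_{p\in[p_0,p_1],\ s\in[0,s_1]}\E|\widehat p-p|,
\]
where $\widehat p$ is any, possibly randomized, function of the reads. We define $\mathcal R_{\rm tab}(G,L)$ in the same way for estimators that see the tables $(f,f')$. This is the non-sequencing setting of \cite{rk} with $k=L$. Reads can be simulated from tables, so $\mathcal R_{\rm tab}\le\mathcal R$. When discussing these quantities, we choose $\eta$ so that \eqref{eq:range} holds on the whole parameter set.

\subsection{Fourier Notation}
Identify $\Sigma$ with $\mathbb Z_2^2$, with $\mathrm A$ as the identity. The group $\Sigma^L$ has $D$ characters $\chi:\Sigma^L\to\{\pm1\}$. The \emph{weight} $|\chi|$ is the number of positions on which $\chi$ depends, and $\sum_\chi t^{|\chi|}=(1+3t)^L$. For $\nu\in\mathbb R^D$, put $\nu(\chi)=\sum_v\nu_v\chi(v)$. Parseval's identity reads $\sum_\chi\nu(\chi)^2=D\|\nu\|^2$.

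Let $T_r$ be the symmetric stochastic matrix that keeps each letter with probability $r$ and otherwise resamples it uniformly. Then $T_r\chi=r^{|\chi|}\chi$. Mutation acts as $T_\rho$ and sequencing as $T_\sigma$. Hence $X_t$ has law $P=T_\sigma f/G$. Given $y$, the read $Y_t$ has law $Q_y=T_\sigma f'/G$, whose mean is $Q=T_\rho P$. Each window is dependent on at most $2L-1$ windows, so
\begin{equation}\label{eq:tablevar}
\E\|f'-\E f'\|^2\le2LG,\qquad \E\|Q_y-Q\|^2\le 2L/G .
\end{equation}
For a probability vector $\nu$, let $\Delta(\nu)=(\sum_{\chi\ne1}\nu(\chi)^2)^{1/2}$ measure its distance from uniform. From the definition,
\begin{equation}\label{eq:Delta}
\Delta(T_r\nu)/r\ \text{ is nondecreasing on }(0,1],\qquad |\Delta(T_r\nu)-\Delta(T_r\nu')|\le\sqrt D\,\|\nu-\nu'\| .
\end{equation}

\subsection{Probabilistic Tools}
The lower bounds use three standard facts. The first is Stein's argument for local dependence, as in \cite{rr}.

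\begin{lemma}\label{lem:stein}
Let $F:\mathbb R^D\to\mathbb R$ have bounded continuous derivatives up to order three, with $\nabla^3F$ of operator norm at most $M$.
\begin{enumerate}
\item[(a)] Let $W$ be the centred table of a circular string of $G\ge4L$ independent letters, and let $Z$ be a centred Gaussian vector with the same covariance. Then $|\E F(W)-\E F(Z)|\le CML^2G$.
\item[(b)] If $Z,Z'$ are centred Gaussian vectors with covariances $\Omega,\Omega'$, then $|\E F(Z)-\E F(Z')|\le\frac12\sup_z|\ip{\nabla^2F(z)}{\Omega-\Omega'}|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $W=\sum_i\zeta_i$, where $\zeta_i$ is the centred contribution of window $i$, so that $\|\zeta_i\|\le2$. Take $Z$ independent of $W$, and let $W_t=\sqrt t\,W+\sqrt{1-t}\,Z$. Gaussian integration by parts gives
\[
\frac{d}{dt}\E F(W_t)=\frac1{2\sqrt t}\sum_i\E\ip{\nabla F(W_t)}{\zeta_i}-\frac12\ip{\E\nabla^2F(W_t)}{\Cov\,W}.
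\]
Let $U_i$ and $U_i'$ be the sums of the $\zeta_{i'}$ at circular distance less than $L$ and less than $2L$ from $i$. By Taylor's theorem,
\[
\nabla F(W_t)=\nabla F(W_t-\sqrt t\,U_i)+\sqrt t\,\nabla^2F(W_t-\sqrt t\,U'_i)\,U_i+O(tML^2).
\]
The first term is independent of $\zeta_i$, and the Hessian is independent of $(\zeta_i,U_i)$. Therefore
\[
\E\ip{\nabla F(W_t)}{\zeta_i}=\sqrt t\,\ip{\E\nabla^2F(W_t)}{\E\zeta_iU_i^\top}+O(tML^2).
\]
Since $\sum_i\E\zeta_iU_i^\top=\Cov\,W$, the derivative is $O(ML^2G)$, which proves (a). For (b), interpolate in the same way and integrate by parts in both Gaussian vectors.
\end{proof}

\begin{lemma}\label{lem:poisson}
Let $F_0(\lambda)$ be the probability that a vector of independent Poisson variables with means $\lambda\in\mathbb R^D$ lies in a fixed set $E$. If $\min_v\lambda_v\ge\lambda_0>0$, then $\|\nabla^jF_0(\lambda)\|_F\le\sqrt{j!}\,\lambda_0^{-j/2}$.
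\end{lemma}
\begin{proof}
Let $\mathcal L(z)$ be the likelihood ratio of the means $\lambda+z$ to the means $\lambda$. Then $F_0(\lambda+z)=\E_\lambda[1_E\mathcal L(z)]$ and $\E_\lambda[\mathcal L(z)\mathcal L(z')]=\exp(\sum_vz_vz'_v/\lambda_v)$. Differentiate the second identity $j$ times in each of $z$ and $z'$ at $0$. For every symmetric $j$-tensor $\Xi$, this gives $\E_\lambda\ip{\Xi}{\nabla^j\mathcal L(0)}^2\le j!\,\lambda_0^{-j}\|\Xi\|_F^2$. The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

Finally, if $S$ is a sum of independent Bernoulli variables with means $q_i$, then by \cite{mr},
\begin{equation}\label{eq:mr}
\TV(S,S+1)\le\Big(\sum\nolimits_i\min\{q_i,1-q_i\}\Big)^{-1/2}.
\end{equation}

\section{An Estimator with Access Only to Short Noisy Reads}\label{sec:est}
If the reads of $y$ are visibly non-uniform, then the relation $Q=T_\rho P$ determines $\rho$, as in the single-letter estimator of \cite{rk}. If they are nearly uniform, we use the fluctuations of $Q_y$ around $Q$. We first construct statistics whose fluctuations can be computed exactly. In this section $L$ is large and $G\ge 2L$.

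\subsection{Marked Characters}
Number the positions of a window $0,\dots,L-1$, and let $q=\lceil\sqrt L\rceil$. Let $\mathcal A=\{0,\dots,q-1\}$. Let $\mathcal B$ consist of $L-1$ and the positive multiples of $q$ below $L$. For $1\le d\le L-1$, the least $b\in\mathcal B$ with $b\ge d$ satisfies $b-d\in\mathcal A$. There are $m=|\mathcal A|+|\mathcal B|$ \emph{marked} positions, with $q\le m\le2q$. The other $\ell=L-m$ positions are \emph{free}.

Define $\alpha=1_{\mathrm A}-1_{\mathrm G}$ and $\beta=1_{\mathrm C}-1_{\mathrm T}$ on $\Sigma$. For a character $\chi$ that depends only on free positions, put
\[
\phi_\chi(v)=\gamma(v)\chi(v),\qquad \gamma(v)=\prod_{a\in\mathcal A}\alpha(v_a)\prod_{b\in\mathcal B}\beta(v_b).
\]
The function $\gamma^2$ indicates that $v$ has purines on $\mathcal A$ and pyrimidines on $\mathcal B$. Since $\alpha$ and $\beta$ have mean zero, $T_r\phi_\chi=r^{m+|\chi|}\phi_\chi$.

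\begin{lemma}\label{lem:overlap}
For every $x$ and $p$, all $i\ne i'$ and all such $\chi,\chi'$, we have $\Cov(\phi_\chi(y^{(i)}),\phi_{\chi'}(y^{(i')}))=0$.
\end{lemma}
\begin{proof}
Disjoint windows are independent, so we may assume $i'=i+d$ with $1\le d\le L-1$. Choose $b\in\mathcal B$ with $b-d\in\mathcal A$, and let $j=i+b$. Then $\phi_\chi(y^{(i)})$ has the factor $\beta(y_j)$, and $\phi_{\chi'}(y^{(i')})$ has the factor $\alpha(y_j)$. Their expectations have the factors $\beta(x_j)$ and $\alpha(x_j)$. Since $\alpha\beta=0$, both the product and the product of the expectations vanish.
\end{proof}

Fix $0\le w\le\ell$ and put $j=m+w$. Let $\phi=(\phi_\chi)_{|\chi|=w}$, a vector of dimension $K_w=\binom\ell w3^w$. Define
\[
a=\frac1G\sum_i\phi(x^{(i)}),\qquad V=\frac{\sigma^j}G\sum_i\big(\phi(y^{(i)})-\E\phi(y^{(i)})\big).
\]
Then $\E\phi(X_t)=\sigma^ja$ and $\E[\phi(Y_t)\mid y]=\theta^ja+V$. Let $\pi=\frac1G\sum_i\gamma(x^{(i)})^2$ and $\pi'=\frac1G\sum_i\E\gamma(y^{(i)})^2$. Because $\|\phi\|^2=K_w\gamma^2$, Lemma~\ref{lem:overlap} gives
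\begin{equation}\label{eq:mu}
\mu_w:=\frac{\E\|V\|^2}{K_w}=A_w-B_w,\qquad A_w=\frac{\pi'\sigma^{2(m+w)}}G,\qquad B_w=\frac{\pi\theta^{2(m+w)}}G .
\end{equation}
So, for every genome, $\mu_w$ is a difference of two geometric sequences with ratios $\sigma^2$ and $\theta^2$. Put $H_w=\mu_{w+1}^2-\mu_w\mu_{w+2}$ and $J_w=\mu_{w+1}\mu_{w+2}-\mu_w\mu_{w+3}$. Expanding, we find
\begin{equation}\label{eq:prony}
H_w=A_wB_w(\sigma^2-\theta^2)^2,\qquad H_{w+1}=\sigma^2\theta^2H_w,\qquad J_w=(\sigma^2+\theta^2)H_w .
\end{equation}
If $\pi>0$, it follows that $J_w/\sqrt{H_wH_{w+1}}=\rho+1/\rho$. The unknowns $x$, $s$ and $G$ have all cancelled.

\subsection{The Estimator}
Let $\widehat P=h/N$, $\widehat Q=h'/N$ and $\tau=L^{-\sqrt L}$. We estimate $\mu_w$ by the residual in a regression of the $y$-coefficients on the $x$-coefficients. For $b\in\mathbb R$, let
\[
R_w(b)=\sum_{t\ne t'}\frac{\ip{\phi(Y_t)}{\phi(Y_{t'})}}{N(N-1)}-2b\sum_{t,t'}\frac{\ip{\phi(X_t)}{\phi(Y_{t'})}}{N^2}+b^2\sum_{t\ne t'}\frac{\ip{\phi(X_t)}{\phi(X_{t'})}}{N(N-1)} .
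\]
Let $r_1$ be the largest $r\in[0,1]$ with $\Delta(T_r\widehat P)\le1$, and set
\[
M_w=\frac1{K_w}\min_{0\le r\le r_1}R_w(r^{m+w}).
\]
Define $\widehat H_w$ and $\widehat J_w$ like $H_w$ and $J_w$, with $M$ in place of $\mu$. For $z\in\mathbb R^3$, let $\Psi(z)=(z_1^2-z_0z_2)/\|z\|$, with $\Psi(0)=0$. The estimator is $\widehat p=\frac34(1-\widehat\rho)$, where $\widehat\rho$ is chosen as follows.

\emph{Case 1: $\Delta(\widehat Q)>\tau$.} Take the largest $\widehat\rho\in[0,1]$ with $\Delta(T_{\widehat\rho}\widehat P)\le\Delta(\widehat Q)$.

\emph{Case 2: $\Delta(\widehat Q)\le\tau$.} Choose $w\in\{0,\dots,\ell-3\}$ to maximize the score $\sqrt{K_w}\,\Psi(M_w,M_{w+1},M_{w+2})$. Let $\widehat\rho\in(0,1]$ solve
\begin{equation}\label{eq:est}
\widehat\rho+\frac1{\widehat\rho}=\frac{\widehat J_w}{\sqrt{\widehat H_w\widehat H_{w+1}}} .
\end{equation}
If the right side is undefined or less than $2$, take $\widehat\rho=1$.

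All these quantities are functions of $h$ and $h'$. With fast Walsh--Hadamard transforms they take $O(NL+L4^L)$ arithmetic operations, apart from solving a monotone polynomial equation in one variable. Given the tables $f,f'$ instead of reads, we apply the estimator to $N=G$ error-free reads simulated from each table.

\section{Performance Analysis}\label{sec:analysis}

\subsection{An Upper Bound for Every Genome}
Put $n=\min\{N,G\}$ and $\mathcal E=\frac Gn(1+3\theta^4)^{-L/2}$.

\begin{theorem}\label{thm:upper}
There is $L_0=L_0(\eta)$ with the following property. Let $L\ge L_0$, $G\ge16^L$ and $N\ge2$, and assume \eqref{eq:range}. Then for every $x\in\Sigma^G$,
\[
\E|\widehat p-p|\le L^{2\sqrt L}\,\mathcal E .
\]
\end{theorem}

The main step is to control $M_w$. Let $r_2$ be the largest $r\in[0,1]$ with $\Delta(T_rP)\le2$. This number is not random.

\begin{lemma}\label{lem:residual}
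Assume the hypotheses of Theorem~\ref{thm:upper} and $\Delta(Q)\le1$. There is a random variable $\epsilon_2\ge0$ with $\E\epsilon_2\le CL/n$ such that, whenever $\rho\le r_1\le r_2$,
\[
|M_w-\mu_w|\le\epsilon_2/\sqrt{K_w}\qquad\text{for all }0\le w\le\ell .
\]
\end{lemma}

\begin{proof}
Fix $w$, and write $K=K_w$ and $j=m+w$. Note that $r_2\ge\rho>0$. Define the centred vectors
\[
\xi_t=r_2^j\big(\phi(X_t)-\sigma^ja\big),\qquad \xi_t'=\phi(Y_t)-\theta^ja-V,
\]
and let $\bar\xi,\bar\xi'$ be their averages over $t$. Put $\Gamma=\Cov\,\xi_1$, $\Gamma'=\Cov(\xi_1'\mid y)$ and $\Gamma''=\Cov\,V$.

\emph{Covariances.} For $\nu\in\mathbb R^D$, let $S(\nu)=\sum_v\nu_v\phi(v)\phi(v)^\top$. Each row of $S(\nu)$ lists Fourier coefficients of the vector $(\nu_v\gamma(v)^2)_v$ at distinct characters. By Parseval's identity,
\begin{equation}\label{eq:S}
\|S(\nu)\|_F^2\le KD\|\nu\|^2 .
\end{equation}
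For a probability vector the right side equals $K(1+\Delta(\nu)^2)$. For such a vector we also have $r^{2j}S(\nu)\preceq S(T_r\nu)$, because $r^{2j}\ip z\phi^2=(T_r\ip z\phi)^2\le T_r(\ip z\phi^2)$. Using Lemma~\ref{lem:overlap} for $\Gamma''$, we obtain
\[
\Gamma\preceq S(T_{r_2}P),\qquad \Gamma'\preceq S(Q_y),\qquad \Gamma''\preceq\frac{\sigma^{2j}}GS(T_\rho f/G)\preceq\frac1GS(Q).
\]
By \eqref{eq:tablevar}, \eqref{eq:S}, $K\le4^{-m}D$ and $G\ge D^2$, for large $L$,
\begin{equation}\label{eq:Sdiff}
\E\|S(Q_y)-S(Q)\|_F^2\le2LKD/G\le1 .
\end{equation}
Since $\|S(Q)\|_F^2\le2K$, it follows that
\begin{equation}\label{eq:cov}
\|\Gamma\|_F^2\le5K,\qquad \E\|\Gamma'\|_F^2\le5K,\qquad \|\Gamma''\|_F^2\le5K/G^2 .
\end{equation}

\emph{Mutation noise.} In terms of the joint fourth cumulant $\kappa_4$,
\[
\Var\|V\|^2=2\|\Gamma''\|_F^2+\sum_{\chi,\chi'}\kappa_4(V_\chi,V_\chi,V_{\chi'},V_{\chi'}).
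\]
Expand each cumulant multilinearly over quadruples of windows. A term vanishes unless the overlap graph of its four windows is connected. There are $O(GL^3)$ such quadruples, and each contributes $O(G^{-4})$. Hence
\begin{equation}\label{eq:V}
\Var\|V\|^2\le CK/G^2+CK^2L^3/G^3\le CK/G^2 .
\end{equation}
As $\E\|V\|^2=K\mu_w\le K/G$, we also get $\E\|V\|^4\le CK^2/G^2$.

\emph{The regression.} Let $U=\frac1{N(N-1)}\sum_{t\ne t'}\ip{\xi_t}{\xi_{t'}}$, and define $U'$ likewise from the $\xi'_t$. For $0\le r\le r_2$, put $\lambda=(r/r_2)^j\in[0,1]$ and $z=\sigma^j(\rho^j-r^j)a$. Expanding the definition of $R_w$ gives
\[
R_w(r^j)=\|V\|^2+\Big[\|z\|^2+2\ip z{V+\bar\xi'-\lambda\bar\xi}\Big]+2\ip V{\bar\xi'-\lambda\bar\xi}+U'-2\lambda\ip{\bar\xi}{\bar\xi'}+\lambda^2U .
\]
Let $u$ be a fixed unit vector of which $a$ is a multiple. The bracket vanishes at $r=\rho$. By completing the square, it is always at least $-\ip u{V+\bar\xi'-\lambda\bar\xi}^2$. Thus, if $\rho\le r_1\le r_2$, then $K|M_w-\mu_w|\le\Lambda_w$, where
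\begin{align*}
\Lambda_w={}&\big|\|V\|^2-K\mu_w\big|+3\ip uV^2+3\ip u{\bar\xi}^2+3\ip u{\bar\xi'}^2\\
&+|U|+|U'|+2|\ip{\bar\xi}{\bar\xi'}|+2|\ip V{\bar\xi}|+2|\ip V{\bar\xi'}| .
\end{align*}

We claim that every term of $\Lambda_w$ has expectation at most $C\sqrt K/n$. For the first, this is \eqref{eq:V}. For the three squares it follows from \eqref{eq:cov}, since the Frobenius norm dominates the operator norm. For the next four it follows from \eqref{eq:cov} and the identities
\[
\E U^2=\frac{2\|\Gamma\|_F^2}{N(N-1)},\quad \E U'^2=\frac{2\E\|\Gamma'\|_F^2}{N(N-1)},\quad \E\ip{\bar\xi}{\bar\xi'}^2=\frac{\E\ip\Gamma{\Gamma'}}{N^2},\quad \E\ip V{\bar\xi}^2=\frac{\ip\Gamma{\Gamma''}}N .
\]
For the last term, \eqref{eq:Sdiff} and the Cauchy--Schwarz inequality give
\[
N\,\E\ip V{\bar\xi'}^2\le\E\big[V^\top S(Q_y)V\big]\le\ip{S(Q)}{\Gamma''}+(\E\|V\|^4)^{1/2}\le CK/G .
\]
This proves the claim. Take $\epsilon_2=\sum_w\Lambda_w/\sqrt{K_w}$.
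\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\epsilon_1=\sqrt D(\|\widehat P-P\|+\|\widehat Q-Q\|)$. An empirical distribution of $N$ samples has mean squared error at most $1/N$. With \eqref{eq:tablevar}, this gives $\E\epsilon_1\le4\sqrt{LD/n}$. Since $G\ge D\sqrt n$, we have $\sqrt{D/n}\le G/(n\sqrt D)\le\mathcal E$. Hence
\begin{equation}\label{eq:e1}
\E\epsilon_1\le4\sqrt L\,\mathcal E .
\end{equation}
If $\epsilon_1>\tau/4$, then $|\widehat\rho-\rho|\le1\le4\epsilon_1/\tau$. Assume from now on that $\epsilon_1\le\tau/4$.

\emph{Case 1.} Let $g(r)=\Delta(T_r\widehat P)$. By \eqref{eq:Delta}, $|g(\rho)-\Delta(\widehat Q)|\le\epsilon_1$ and $g(r)/r$ is nondecreasing. If $\widehat\rho>\rho$, then
\[
\frac{\widehat\rho}\rho\le\frac{g(\widehat\rho)}{g(\rho)}\le\frac{\Delta(\widehat Q)}{\Delta(\widehat Q)-\epsilon_1}\le1+\frac{2\epsilon_1}\tau .
\]
If $\widehat\rho<\rho$, then $g(\widehat\rho)=\Delta(\widehat Q)>0$ by continuity, so $\rho/\widehat\rho\le g(\rho)/g(\widehat\rho)\le1+\epsilon_1/\tau$. Either way, $|\widehat\rho-\rho|\le2\epsilon_1/\tau$.

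\emph{Case 2.} This case can occur only if the non-random condition $\Delta(Q)\le2\tau$ holds, so assume it. Then \eqref{eq:Delta} gives $\rho\le r_1\le r_2$, and Lemma~\ref{lem:residual} applies.

We first show that $x$ contains many marked windows. The function $\gamma^2$ is $2^{-m}$ times a signed sum of $2^m$ characters of weight at most $m$, exactly one of which is trivial. Also $f(\chi)/G=\theta^{-|\chi|}Q(\chi)$. Therefore, for large $L$,
\[
\pi\ge2^{-m}-2\tau\theta^{-m}\ge2^{-m-1}.
\]
Let $B^*=\max_{w\le\ell-3}\sqrt{K_w}B_w$. The terms of $\sum_wK_w\theta^{4w}=(1+3\theta^4)^\ell$ are nonincreasing for $w\ge\ell-3$ once $\ell\ge11$. So the largest term has $w\le\ell-3$, and
\begin{equation}\label{eq:Bstar}
B^*\ge\frac{\pi\theta^{2m}}{G\sqrt L}(1+3\theta^4)^{\ell/2}\ge\frac{e^{-C\sqrt L}}{n\mathcal E}.
\end{equation}

Put $\epsilon_3=L^{3/2}\epsilon_2/B^*$. We show that $|\widehat\rho-\rho|\le C\epsilon_3$. Since $|\widehat\rho-\rho|\le1$, we may assume that $\epsilon_3$ is below a small constant depending on $\eta$. As $K_{w+1}\ge K_w/L$ for $w<\ell$, Lemma~\ref{lem:residual} gives
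\begin{equation}\label{eq:four}
|M_{w+t}-\mu_{w+t}|\le\epsilon_3B^*/\sqrt{K_w}\qquad(0\le t\le3,\ w\le\ell-3).
\end{equation}
Mutation leaves all marked letters of a window unchanged with probability at least $\rho^m$. Thus $\pi'\ge\rho^m\pi$ and $B_w\le\rho A_w$. By \eqref{eq:range}, \eqref{eq:mu} and \eqref{eq:prony},
\[
\mu_{w+t}\asymp A_w\quad(0\le t\le3),\qquad H_w\asymp H_{w+1}\asymp J_w\asymp A_wB_w .
\]
In particular, $\Psi(\mu_w,\mu_{w+1},\mu_{w+2})\asymp B_w$. The function $\Psi$ is Lipschitz, being positively homogeneous of degree one and smooth away from $0$. By \eqref{eq:four}, every score is therefore within $C\epsilon_3B^*$ of a quantity of order $\sqrt{K_w}B_w$. So the selected $w$ satisfies $\sqrt{K_w}B_w\ge B^*/C$.

For this $w$, the errors in \eqref{eq:four} are at most $C\epsilon_3B_w$. Hence $\widehat H_w$, $\widehat H_{w+1}$ and $\widehat J_w$ have absolute error at most $C\epsilon_3A_wB_w$, and relative error at most $C\epsilon_3$. The right side of \eqref{eq:est} is then within $C\epsilon_3$ of $\rho+1/\rho$. The derivative of $r+1/r$ is bounded away from $0$ on $(0,1-\eta/2]$, so $|\widehat\rho-\rho|\le C\epsilon_3$.

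In all cases $|\widehat\rho-\rho|\le4\epsilon_1/\tau+C\epsilon_3$, where the second term is omitted if $\Delta(Q)>2\tau$. By \eqref{eq:e1}, \eqref{eq:Bstar} and Lemma~\ref{lem:residual},
\[
\E|\widehat\rho-\rho|\le\big(16\sqrt L\,L^{\sqrt L}+CL^{5/2}e^{C\sqrt L}\big)\mathcal E\le L^{2\sqrt L}\mathcal E
\]
for large $L$.
\end{proof}

\subsection{A Lower Bound from a de Bruijn Genome}
For two mutation parameters $\rho,\tilde\rho$, define
\[
I_\sigma=\sum_\chi\sigma^{4|\chi|}\big(\rho^{2|\chi|}-\tilde\rho^{\,2|\chi|}\big)^2 .
\]
We write $\TV_{\rho,\tilde\rho}(\cdot)$ for the distance between the laws of a statistic under the two parameters, with $x$ and $\sigma$ fixed.

\begin{theorem}\label{thm:lower}
Let $L\ge1$ and $G\ge4^{6L}$. There is $x\in\Sigma^G$ such that the following hold whenever $(\rho,\sigma)$ and $(\tilde\rho,\sigma)$ satisfy \eqref{eq:range}.
\begin{enumerate}
\item[(a)] If $N\le G$, then $\TV_{\rho,\tilde\rho}(X_1,\dots,X_N,Y_1,\dots,Y_N)\le C\frac NG\sqrt{LI_\sigma}+CG^{-1/12}$.
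\item[(b)] If $G\ge4^{16L}$, then $\TV_{\rho,\tilde\rho}(f,f')\le C\sqrt{I_1}+CG^{-1/40}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $G_0\ge3G/4$ be the largest multiple of $D^2$ not exceeding $G$. Let $x^0$ be the circular string made of $G_0/D^2$ periods of a de Bruijn sequence of order $2L$. All words of length $2L$ are equally frequent in $x^0$. Form $x$ by cutting $x^0$ at one point and inserting $G-G_0$ arbitrary letters there. The data from $x$ are independent of the data from $y$, and their law does not depend on $\rho$. We may therefore ignore them.

Let $y^0$ be $y$ with the inserted sites removed, and let $f^0$ be its table. Then
\begin{equation}\label{eq:seam}
\|f'-f^0\|\le D^2+2L\le2D^2,\qquad \E f^0=\bar f:=(G_0/D)\mathbf 1 .
\end{equation}

We next compute $\Omega_\rho=\Cov\,f^0$. Let $\chi,\chi'$ be nontrivial, and apply them to windows at offset $d$, where $|d|<L$. Their product is a character $\psi$ of a word of length less than $2L$. Their covariance in $y^0$ equals $\rho^{|\psi|}-\rho^{|\chi|+|\chi'|}$ times the value of $\psi$ on the corresponding word of $x^0$. Summed over all positions, this vanishes unless $\psi$ is trivial. Hence
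\[
\Cov\big(f^0(\chi),f^0(\chi')\big)=G_0\big(1-\rho^{2|\chi|}\big)\,1\{\chi'\text{ is a translate of }\chi\}.
\]
A translation class $\mathcal T$ of nontrivial characters has at most $L$ members, all of the same weight $w$. The vector $\sum_{\chi\in\mathcal T}\chi$ is an eigenvector of $T_\sigma$ with eigenvalue $\sigma^w$, and of $\Omega_\rho$ with eigenvalue
\begin{equation}\label{eq:eig}
\frac{G_0}D|\mathcal T|(1-\rho^{2w}).
\end{equation}
On the orthogonal complement of these vectors, $\Omega_\rho$ vanishes. Consequently,
\begin{equation}\label{eq:Omega}
\operatorname{tr}\Omega_\rho\le G,\qquad \|T_\sigma(\Omega_\rho-\Omega_{\tilde\rho})T_\sigma\|_F\le\frac GD\sqrt{LI_\sigma}.
\end{equation}
Let $Z_\rho$ be a centred Gaussian vector with covariance $\Omega_\rho$.

\emph{Proof of (a).} The distance is nondecreasing in $N$. At $N=\lceil\sqrt G\rceil$ the first term of the bound is at most $C\sqrt{LD/G}\le CG^{-1/12}$. So we may assume $N\ge\sqrt G\ge D$.

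Draw a Poisson number of reads of $y$, with mean $2N$. From their counts one can generate $N$ reads, except with probability at most $2/N$. It thus suffices to treat these counts, at an extra cost of $4/N$. Given $y$, they are independent Poisson variables with mean vector $\frac{2N}GT_\sigma f'$. Fix a set $E$ of count vectors, and let $F_0$ be as in Lemma~\ref{lem:poisson}.

Let $\omega(z)\in[0,1]$ be a fixed smooth function of $\|z\|^2$ that equals $1$ for $\|z\|\le\frac18$ and $0$ for $\|z\|\ge\frac14$. Define
\[
F(z)=\omega(Dz/G)\,F_0\big(\tfrac{2N}GT_\sigma(\bar f+z)\big),
\]
with $F=0$ where the cutoff vanishes. On the support of the cutoff, all the Poisson means are at least $N/D$. Put $\varepsilon=\sqrt{ND}/G$, so that $D/G\le\varepsilon\le\sqrt{D/G}$. For $j\le3$, the $j$-th derivative of the cutoff has operator norm at most $C(D/G)^j$. By Lemma~\ref{lem:poisson}, that of the second factor is at most $C\varepsilon^j$. Hence $\nabla^jF$ has operator norm at most $C\varepsilon^j$.

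We now make three replacements. By \eqref{eq:tablevar}, \eqref{eq:seam} and Markov's inequality,
\[
|\Pr\nolimits_\rho(E)-\E F(f'-\bar f)|\le\Pr\big(\|f'-\bar f\|>G/(8D)\big)\le CLD^2/G .
\]
Replacing $f'$ by $f^0$ costs $C\varepsilon D^2$. Replacing $f^0-\bar f$ by $Z_\rho$ costs $C\varepsilon^3L^2G$, by Lemma~\ref{lem:stein}(a). Altogether,
\[
|\Pr\nolimits_\rho(E)-\E F(Z_\rho)|\le CD^{5/2}/\sqrt G\le CG^{-1/12},
\]
and the same holds for $\tilde\rho$.

Finally, compare $Z_\rho$ and $Z_{\tilde\rho}$ by Lemma~\ref{lem:stein}(b). The terms of $\nabla^2F$ in which the cutoff is differentiated have operator norm at most $C\varepsilon D/G$. By the trace bound in \eqref{eq:Omega}, they contribute at most $C\varepsilon D\le CG^{-1/12}$. By Lemma~\ref{lem:poisson} and \eqref{eq:Omega}, the remaining term contributes at most
\[
\Big(\frac{2N}G\Big)^2\cdot\frac{\sqrt2\,D}N\cdot\frac GD\sqrt{LI_\sigma}\le C\frac NG\sqrt{LI_\sigma}.
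\]
Since $E$ was arbitrary, (a) follows.

\emph{Proof of (b).} Here there is no sampling noise to smooth the law of $f'$, so we add some. This costs little because the law is nearly invariant under small lattice shifts. Shift invariance is a standard tool in discrete normal approximation \cite{blx}.

Let $\operatorname{tab}(\cdot)$ denote the $L$-mer table of a linear string. For $v=v_1\cdots v_L$, put
\[
g_v=\operatorname{tab}(v_1\cdots v_{L-1}\,v_L\,\mathrm A^{L-1})-\operatorname{tab}(v_1\cdots v_{L-1}\,\mathrm A\,\mathrm A^{L-1}).
\]
The two strings have length $2L-1$ and differ at most in the centre. Removing the first window of the first string and the last window of the second, we get
\[
g_v=\delta_v-\delta_{\mathrm A^L}+\operatorname{tab}(v_2\cdots v_L\mathrm A^{L-1})-\operatorname{tab}(v_1\cdots v_{L-1}\mathrm A^{L-1}).
\]
The last two terms telescope when summed over the windows of a circular string. With $\Pi z=\sum_vz_vg_v$, this gives
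\begin{equation}\label{eq:proj}
f'=G\delta_{\mathrm A^L}+\Pi f' .
\end{equation}

We claim that, for every $v$,
\begin{equation}\label{eq:shift}
\TV(f',f'+g_v)\le CD\sqrt{L/G}.
\end{equation}
If $v_L=\mathrm A$, then $g_v=0$. Otherwise, call a site \emph{active} if the word of length $2L-1$ centred there is one of the two strings defining $g_v$. The word at a uniformly random site of $y^0$ is uniform, so the expected number of active sites in $y^0$ is $8G_0/D^2$. Discard the at most $2L$ sites whose words cross the cut. Number the rest consecutively and split them by residue modulo $2L$. In one class, the number $\mathcal N$ of active sites has $\E\mathcal N\ge G/(LD^2)$. The words in a class are disjoint, so Chebyshev's inequality gives $\Pr(\mathcal N<\E\mathcal N/2)\le4/\E\mathcal N$.

Condition on the set of active sites in this class and on the letters of $y$ at all other sites. The remaining $\mathcal N$ letters are independent. Each equals $v_L$ or $\mathrm A$, and both values have probability at least $\eta/4$. The table $f'$ is a fixed vector plus $Sg_v$, where $S$ counts the letters equal to $v_L$. Now \eqref{eq:mr} gives \eqref{eq:shift}.

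Let $\xi$ be an independent Gaussian vector with mean zero and covariance $\kappa^2I$, where $\kappa=G^{3/8}D^{-1/2}$. Write $[\cdot]$ for coordinatewise rounding, so that $\E\|[\xi]\|_1\le2\kappa D$. By \eqref{eq:shift} and the triangle inequality,
\[
\TV(f',f'+\Pi[\xi])\le C\kappa D^2\sqrt{L/G}.
\]
By \eqref{eq:proj}, $f'+\Pi[\xi]=G\delta_{\mathrm A^L}+\Pi[f'+\xi]$ is a function of $f'+\xi$. For any Borel set $E$, the $j$-th derivative of $z\mapsto\Pr(\bar f+z+\xi\in E)$ has operator norm at most $C\kappa^{-j}$ for $j\le3$. Using \eqref{eq:seam} and Lemma~\ref{lem:stein}(a), we conclude that
\[
\TV_{\rho,\tilde\rho}(f')\le\TV(Z_\rho+\xi,Z_{\tilde\rho}+\xi)+C\Big(\kappa D^2\sqrt{L/G}+\frac{D^2}\kappa+\frac{L^2G}{\kappa^3}\Big).
\]
As $G\ge D^{16}$, the last term is at most $CL^2D^{3/2}G^{-1/8}\le CG^{-1/40}$.

By \eqref{eq:eig}, the two Gaussian covariances are simultaneously diagonal. They differ in at most one direction for each class $\mathcal T$. The variance ratio $t_{\mathcal T}$ in that direction lies between $1$ and $(1-\rho^{2w})/(1-\tilde\rho^{\,2w})$, and hence in $[\eta,1/\eta]$. Their Kullback--Leibler divergence is therefore
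\[
\tfrac12\sum_{\mathcal T}(t_{\mathcal T}-1-\log t_{\mathcal T})\le C\sum_{\mathcal T}(t_{\mathcal T}-1)^2\le CI_1 .
\]
Pinsker's inequality completes the proof.
\end{proof}

\subsection{The Minimax Error and the Critical Read Length}
Let $\rho_1=1-\frac43p_1$, $\sigma_1=1-\frac43s_1$ and $\theta_1=\rho_1\sigma_1$. In this subsection, constants depend on $p_0$, $p_1$ and $s_1$.

\begin{theorem}\label{thm:minimax}
Let $L$ be sufficiently large.
\begin{enumerate}
\item[(a)] If $G\ge4^{6L}$ and $2\le N\le G$, then
\[
\frac1{CL^{3/2}}\le\frac{\mathcal R(G,N,L)}{\min\{1,\frac GN(1+3\theta_1^4)^{-L/2}\}}\le L^{2\sqrt L}.
\]
\item[(b)] If $G\ge4^{16L}$, then
\[
\frac1{CL}\le\frac{\mathcal R_{\rm tab}(G,L)}{(1+3\rho_1^4)^{-L/2}}\le L^{2\sqrt L}.
\]
\end{enumerate}
The lower bounds hold for every $L\ge1$ if $G$ is also sufficiently large. They hold even if $x$ and $s$ are revealed to the estimator.
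\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and $|\widehat p-p|\le1$. For (b) we use $N=G$ simulated reads with $s=0$.

For the lower bounds, take $x$ from Theorem~\ref{thm:lower}, $\rho=\rho_1$ and $\tilde\rho=\rho_1+\delta$ with $0<\delta\le1/L$. For $w\le L$ we have $|\tilde\rho^{\,2w}-\rho^{2w}|\le CL\delta\rho^{2w}$, so
\[
I_\sigma\le CL^2\delta^2(1+3\rho_1^4\sigma^4)^L .
\]
In (a), let $\sigma=\sigma_1$, and let $\delta$ be $L^{-3/2}$ times the denominator times a small constant. In (b), let $\delta$ be $L^{-1}$ times the denominator times a small constant. Both mutation rates then lie in $[p_0,p_1]$, and they differ by $3\delta/4$. By Theorem~\ref{thm:lower}, the two laws of the data are within $1/2$ in total variation for large $G$. The two mean absolute errors of any estimator therefore sum to at least $3\delta/8$.
\end{proof}

\begin{corollary}\label{cor:threshold}
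Let $G\to\infty$ with $L=G^{o(1)}$.
\begin{enumerate}
\item[(a)] If the coverage $c$ is bounded away from $0$, then $\mathcal R\to0$ if and only if $L\to\infty$.
\item[(b)] Suppose that $c\to0$ and $c=G^{-o(1)}$. Fix $\epsilon\in(0,1)$ and put
\[
L^*=\frac{2\log(1/c)}{\log(1+3\theta_1^4)} .
\]
If $L\ge(1+\epsilon)L^*$, then $\mathcal R\to0$. If $L\le(1-\epsilon)L^*$, then $\liminf\mathcal R>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Cut each read to its first $k=\min\{L,\lfloor\log_{16}G\rfloor\}$ letters. For large $k$, Theorem~\ref{thm:upper} gives
\[
\mathcal R\le k^{2\sqrt k}\max\{1,L/c\}\,(1+3\theta_1^4)^{-k/2}.
\]
If $k<L$, this is at most a negative power of $G$. If $k=L$, it tends to $0$ under either sufficient condition.

If $L$ is bounded along a subsequence, then $\mathcal R\ge\mathcal R_{\rm tab}$ is bounded away from $0$ along it, by Theorem~\ref{thm:minimax}(b). This finishes (a). For the second half of (b), fix $\tilde\rho>\rho_1$ in the parameter set with
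\[
(1+3\tilde\rho^4\sigma_1^4)^{1-\epsilon}\le(1+3\theta_1^4)^{1-\epsilon/2}.
\]
With $\rho=\rho_1$, we get $I_{\sigma_1}\le(1+3\tilde\rho^4\sigma_1^4)^L\le c^{-2+\epsilon}$. By Theorem~\ref{thm:lower}(a), the distance between the two laws is at most $Cc^{\epsilon/2}+o(1)$. So two fixed mutation rates become indistinguishable.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conc}
In the i.i.d.\ substitution model, with rates in the range \eqref{eq:range}, one estimator recovers the mutation rate of every genome without knowing the error rate or the genome length. For reads of length at most a small multiple of $\log G$, we found the exact exponent of the minimax error, both for $N\le G$ reads and for complete tables. This answers the question of \cite{rk} on a universal estimator in the short-read regime, where expected counts can carry no information at all.

The results are asymptotic. The factor $L^{2\sqrt L}$ makes Theorem~\ref{thm:upper} uninformative at the sizes of real genomes, and we have not tested the estimator in simulations. Reducing this factor to a polynomial would be a first step towards a practical version. We have also not determined the exponent for $L>\frac16\log_4G$, or for noisy reads when $N/G$ is exponential in $L$. Other natural directions are mutation rates that tend to zero, different error rates in the two samples, and insertions and deletions.

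\end{document}
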